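# A Quantum Speedup for Exact Shapley Values of Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms can estimate Shapley values quadratically faster than Monte Carlo sampling. This work asks whether they also help to compute Shapley values exactly. For weighted voting games the exact problem is #P-hard, and the standard meet-in-the-middle algorithm takes about $2^{n/2}$ steps for $n$ players.

We give a bounded-error quantum algorithm that reads the integer weights and the quota and returns the exact Shapley and Banzhaf values of all players. Its worst-case time is $2^{0.387n}$, up to a factor polynomial in the input length. It uses a classical table of comparable size that can be read in superposition. A simpler version needs no such table and runs in polynomial space with time exponent $1/2$.

The same bounds hold for counting Subset Sum and Knapsack solutions exactly, and for exact Shapley explanations of classifiers with a constant number of threshold gates. For comparison, the best published classical exponent that we know for merely deciding Subset Sum is $0.49$.

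## 1 Introduction

The Shapley value divides the credit for a collective outcome among those who produced it [1]. In a council or a shareholder meeting it measures voting power [2]. In explainable AI it measures how much each feature contributed to a decision [3]. Some questions about these values cannot be settled by a rough estimate. To tell whether a voter has any power at all, or whether two voters have equal power, one may have to resolve differences that are exponentially small in the number of players $n$.

Burge, Barbeau and Garcia-Alfaro [4] showed that a quantum computer can estimate a Shapley value to error $\epsilon$ at a cost proportional to $1/\epsilon$, up to logarithmic factors. Random sampling costs $1/\epsilon^2$ [5]. Their guiding example is the weighted voting game, and they ask whether the structure of particular games allows a larger quantum advantage.

For exact answers, their method gives no advantage. At precision $2^{-n}$ it takes about $2^n$ steps, while the classical algorithm of Klinz and Woeginger [6] takes about $2^{n/2}$. The obstacle is general. Exact Shapley values encode counts of coalitions, and the parity of $N$ black-box bits requires $N/2$ quantum queries [7].

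This paper overcomes the obstacle when the weights are given explicitly. We compute all Shapley values of any weighted voting game exactly, with bounded error probability, in quantum time
$$
2^{0.387n}<1.308^n,
$$
up to a factor polynomial in the input length. The algorithm assumes quantum read access to a classical table of this size. It assumes nothing about the distribution of the weights or the number of winning coalitions. Without the table, we obtain time exponent $1/2$ in polynomial space. Both results follow from algorithms that count the Boolean solutions of a linear equation.

There are two main ideas. The first is to replace the count by sums in which every variable carries a random root of unity. Such a sum was recently used to detect an isolated Subset Sum solution classically [8]. The random phases appear to destroy the count. We show that a polynomial number of correlated sums determine it exactly, through its residues modulo small primes. Exact counting thus becomes a mean estimation problem whose variance can be bounded independently of the weights.

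The second idea reduces that variance. The means in question are dominated by rare Fourier frequencies. We construct a family of polynomials with few monomials that is large at those frequencies. The quantum Fourier transform of its coefficient table then performs importance sampling, in polynomial time per sample.

Section 2 fixes the notation and the computational model. Section 3 expresses Shapley values as solution counts. Sections 4 and 5 give the two counting algorithms. Section 6 derives the results on Shapley values and shows that evaluating the value function as a black box cannot achieve an exponent below $1/2$. Section 7 discusses related work, and Section 8 concludes. The variance bound is proved in Appendix A, and finite precision is treated in Appendix B.

## 2 Background

Table 1 collects the main notation.

**Table 1. Notation and symbols**

| Symbol | Meaning |
|---|---|
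| $G=(F,V)$ | Game with players $F=\{1,\dots,n\}$ and value function $V$ |
| $\Phi(i)$ | Shapley value of player $i$ (Definition 1) |
| $L$ | Input length in bits, with $L\ge n$ |
| $O^*(\cdot)$ | Bound that omits a factor polynomial in $L$ |
| $\mathbb T$, $\mu_\ell$ | The complex unit circle and the $\ell$th roots of unity |
| $e(\theta)$ | $\exp(2\pi\mathrm i\theta)$ |
| $z^x$ | The monomial $\prod_j z_j^{x_j}$ |
| $H(p)$ | Binary entropy, $-p\log_2p-(1-p)\log_2(1-p)$ |

**Definition 1 (Shapley and Banzhaf values).** Let $V$ assign a real number to each subset of $F$. The Shapley value of player $i$ is
$$
\Phi(i)=\sum_{S\subseteq F\setminus\{i\}}\gamma(n-1,|S|)\,\big(V(S\cup\{i\})-V(S)\big),
\qquad
\gamma(n-1,m)=\frac{1}{n\binom{n-1}{m}} .
$$
The Banzhaf value is obtained by replacing each weight $\gamma$ with $2^{1-n}$. We use these formulas whether or not $V(\emptyset)=0$.

**Definition 2 (Computational model).** A classical random-access machine controls a quantum circuit over a fixed universal gate set that is closed under inverses. Time counts both classical operations and quantum gates, including all preprocessing.

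A *qRAM table* [9] is an array $T$ written by the classical machine. The circuit may read it through the operation $|u\rangle|c\rangle\mapsto|u\rangle|c\oplus T_u\rangle$, at a cost polynomial in the lengths of $u$ and $c$. It never writes to the table.

An algorithm *computes a quantity exactly* if, on every input, it outputs that quantity with probability at least $2/3$. Taking the majority of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$.

We use the following form of quantum mean estimation.

**Theorem 1 (Montanaro [10]).** *Let $\mathcal A$ be a unitary circuit whose final measurement yields a real number $X$. Given $\sigma\ge4\epsilon>0$ and $0<\delta<1/2$, there is a quantum algorithm that uses $\mathcal A$ and $\mathcal A^{-1}$*
$$
O\big((\sigma/\epsilon)\log^2(\sigma/\epsilon)\log(1/\delta)\big)
$$
*times and has the following guarantee. If $\operatorname{Var}X\le\sigma^2$, its output is within $\epsilon$ of $\mathbb EX$ with probability at least $1-\delta$.*

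The additional space, and the additional time per use, are polynomial in the number of qubits of $\mathcal A$, $\log(\sigma/\epsilon)$ and $\log(1/\delta)$. The time bound holds even when the variance assumption fails.

Throughout, $n$ exceeds a sufficiently large constant. Smaller instances are solved by enumeration.

## 3 Shapley Values as Solution Counts

**Definition 3 ($k$-system).** A $k$-system consists of at most $k$ linear inequalities and any number of linear equations, all with integer coefficients, in variables $x\in\{0,1\}^n$. Its *count* is its number of solutions.

### 3.1 Weighted Voting Games

A weighted voting game is given by nonnegative integer weights $w_1,\dots,w_n$ and a positive integer quota $q$, all written in binary. Its value function is $V(S)=1$ if $\sum_{j\in S}w_j\ge q$, and $V(S)=0$ otherwise.

**Lemma 1.** *All Shapley and Banzhaf values of a weighted voting game can be obtained in polynomial time from the counts of $2n^2$ 1-systems of polynomial length.*

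*Proof.* Among the sets $S\subseteq F\setminus\{i\}$ of size $m$, let $N_m^+(i)$ count those with $V(S\cup\{i\})=1$, and let $N_m^-(i)$ count those with $V(S)=1$. Then
$$
\Phi(i)=\sum_{m=0}^{n-1}\gamma(n-1,m)\big(N_m^+(i)-N_m^-(i)\big), \tag{1}
$$
and similarly for the Banzhaf value. The number $N_m^-(i)$ is the count of the system $w\cdot x\ge q$, $x_i=0$, $\sum_{j\ne i}x_j=m$. For $N_m^+(i)$, use $x_i=1$ instead. ∎

### 3.2 Explanations of Threshold Classifiers

A *threshold classifier with $k$ gates* is a feedforward circuit $C:\{0,1\}^n\to\{0,1\}$. Each gate tests whether an integer affine function of the inputs and of the earlier gates is nonnegative. The last gate gives the output.

Two games are associated with a classifier in [4]. The *global game* $V_C(S)$ evaluates $C$ on the indicator vector of $S$. The *local game* at an input $x$ is
$$
V_{C,x}(S)=\Pr_y\big[C(y)\ne C(x)\ \big|\ y_j=x_j\text{ for all }j\in S\big],
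$$
where $y$ is uniform in $\{0,1\}^n$.

**Lemma 2.** *For a threshold classifier with $k$ gates, all Shapley values of $V_C$ and $V_{C,x}$ are explicit rational linear combinations of the counts of $O(2^kn^2)$ $k$-systems of polynomial length.*

*Proof.* Prescribe the outputs of all gates. By induction along the circuit, the inputs producing these outputs are the solutions of $k$ linear inequalities. Here a condition $\lambda<0$ is written as $-\lambda-1\ge0$. Each of $C^{-1}(0)$ and $C^{-1}(1)$ is therefore a disjoint union of at most $2^k$ such solution sets. Equation (1) now handles the global game.

For the local game, put $A(y)=\{j:y_j=x_j\}$. Then
$$
V_{C,x}(S)=\sum_{y:\,C(y)\ne C(x)}2^{|S|-n}\,\mathbf 1[S\subseteq A(y)].
$$
By Definition 1, the term for $y$ contributes
$$
\pm\sum_{m=0}^{n-1}\binom{|A(y)\setminus\{i\}|}{m}\gamma(n-1,m)\,2^{m-n}
$$
to $\Phi(i)$, with a plus sign exactly when $y_i=x_i$. It thus suffices to count the inputs $y$ with $C(y)\ne C(x)$ for each value of $y_i$ and of $|A(y)\setminus\{i\}|$. Prescribing these values adds two linear equations. ∎

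### 3.3 Reduction to a Single Equation

The next lemma uses a standard truncation argument; see [11, 12]. We include the proof because we need the counts to be preserved.

**Lemma 3.** *The count of a $k$-system of length $L$ is the sum of the counts of $L^{O(k)}$ single linear equations in the same $n$ variables. These equations can be generated one at a time, each in time polynomial in $L$.*

*Proof.* Consider an inequality $\lambda(x)=c_0+\sum_jc_jx_j\ge0$ with all $|c_j|<2^b$. For $0\le h\le b$, let
$$
\lambda_h(x)=\lfloor c_0/2^h\rfloor+\sum_{j=1}^n\lfloor c_j/2^h\rfloor x_j .
$$
On the Boolean cube we have $\lambda_0=\lambda$, $\lambda_b\le0$, and $0\le\lambda_h-2\lambda_{h+1}\le n+1$. In particular, $\lambda_{h+1}(x)\ge0$ implies $\lambda_h(x)\ge0$.

It follows that $\lambda(x)\ge0$ holds precisely when one of the following mutually exclusive conditions holds: either $\lambda_b(x)=0$, or $\lambda_h(x)\ge0>\lambda_{h+1}(x)$ for one $h<b$. In the second case,
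$$
0\le\lambda_h(x)\le n-1,\qquad -(n+1)/2\le\lambda_{h+1}(x)\le-1 .
$$
Enumerating $h$ and these two values splits the inequality into at most $1+bn^2$ disjoint systems of equations. We do this for each of the $k$ inequalities.

Finally, consider equations $f_1(x)=\dots=f_m(x)=0$. Choose an integer $U$ larger than the sum of the absolute values of all their coefficients, constants included. They hold together if and only if $\sum_jU^jf_j(x)=0$. Indeed, if $j$ is the first index with $f_j(x)\neq0$, then this sum is nonzero modulo $U^{j+1}$. ∎

## 4 Quantum Algorithm for Exact Counting

In this section and the next, fix arbitrary $w\in\mathbb Z^n$ and $t\in\mathbb Z$. Our goal is to compute
$$
K=\big|\{x\in\{0,1\}^n:w\cdot x=t\}\big| .
$$

**Definition 4 (Checksum, following [8]).** For a phase vector $\omega\in\mathbb T^n$, let
$$
\chi(\omega)=\sum_{x\in\{0,1\}^n:\ w\cdot x=t}\omega^x .
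$$

The count $K$ equals $\chi(1,\dots,1)$. We will be able to estimate $\chi$ efficiently only at random phase vectors. The following congruence shows that this is enough.

**Lemma 4.** *Let $\ell$ be prime and let $\rho\in\mathbb Z_\ell^n$. For $1\le a<\ell$, define $\omega^{(a)}_j=e(a\rho_j/\ell)$. Then $\sum_a\chi(\omega^{(a)})$ is an integer, and*
$$
K\equiv-\sum_{a=1}^{\ell-1}\chi(\omega^{(a)})\pmod \ell . \tag{2}
$$
*If $\rho$ is uniformly random, then each $\omega^{(a)}$ is uniformly distributed in $\mu_\ell^n$.*

*Proof.* A solution $x$ contributes $\sum_{a=1}^{\ell-1}e(a\,\rho\cdot x/\ell)$ to the sum. This is $\ell-1$ if $\rho\cdot x\equiv0\pmod\ell$, and $-1$ otherwise. Both values are congruent to $-1$. The last claim holds because multiplication by $a$ permutes $\mathbb Z_\ell^n$. ∎

**Example 1.** With voting weights $(3,2,1)$, two coalitions hold exactly three votes, namely $\{1\}$ and $\{2,3\}$. Take $\ell=5$ and $\rho=(1,2,3)$. The checksums are $e(a/5)+1$ for $a=1,\dots,4$. They add up to $3$, and $-3\equiv2\pmod5$.

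Let $\Lambda$ be the set of the $n+1$ smallest primes greater than $n$. Their product exceeds $2^n$, and each is $O(n\log n)$. The total number of checksums we need is
$$
J=\sum_{\ell\in\Lambda}(\ell-1)=O(n^2\log n).
$$

**Definition 5 ($\sigma$-sampler).** A $\sigma$-sampler provides, for each $\ell\in\Lambda$ and $\omega\in\mu_\ell^n$, a circuit with real output $X_\omega$ such that:

1. $|\mathbb EX_\omega-\operatorname{Re}\chi(\omega)|\le1/(4\ell)$ for every $\omega$;
2. for each $\ell$, the bound $\mathbb EX_\omega^2\le\sigma^2$ fails for at most a fraction $1/(10J)$ of the vectors $\omega\in\mu_\ell^n$.

> **Quantum Algorithm for Exact Counting**
>
> **Input:** An equation $w\cdot x=t$ and a $\sigma$-sampler for it.
>
> **Step 1:** For each $\ell\in\Lambda$, draw a uniform $\rho\in\mathbb Z_\ell^n$ and form the vectors $\omega^{(1)},\dots,\omega^{(\ell-1)}$ of Lemma 4.
>
> **Step 2:** For each of these vectors, build the sampler circuit. Estimate its mean by Theorem 1, with $\epsilon=1/(4\ell)$ and $\delta=1/(10J)$.
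>
> **Step 3:** For each $\ell$, add the $\ell-1$ estimates, round to the nearest integer, and negate the result.
>
> **Output:** The least nonnegative integer that has these residues modulo the primes in $\Lambda$.

**Lemma 5.** *Let $1\le\sigma\le2^{O(n)}$. The algorithm outputs $K$ with probability at least $4/5$. It builds $J$ circuits and runs each of them, or its inverse, $\sigma\cdot\operatorname{poly}(n)$ times.*

*Proof.* Each phase vector is uniform by Lemma 4. A union bound, which needs no independence, shows that all $J$ second moments are at most $\sigma^2$ with probability at least $9/10$. Given this event, all $J$ estimations succeed with probability at least $9/10$.

Each estimate is then within $1/(2\ell)$ of the real part of its checksum. For each $\ell$, the total error is less than $1/2$, so rounding recovers the integer in Equation (2). Since $0\le K\le2^n<\prod_{\ell\in\Lambda}\ell$, the Chinese remainder theorem recovers $K$. The cost follows from Theorem 1. ∎

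We now construct a first sampler. Let $M$ be the least power of two greater than $|t|+\sum_j|w_j|$. For a frequency $\xi\in\mathbb Z_M$, define
$$
z_j(\xi)=\omega_j\,e(w_j\xi/M),\qquad R(z)=\prod_{j=1}^n(1+z_j).
$$
Since $|w\cdot x-t|<M$, expanding the product and using the orthogonality of characters gives
$$
\chi(\omega)=\frac1M\sum_{\xi\in\mathbb Z_M}e(-t\xi/M)\,R(z(\xi)). \tag{3}
$$
For a fixed $\xi$ and a uniform $\omega\in\mu_\ell^n$, the coordinates $z_j(\xi)$ are independent. Each is uniform on a rotated copy of $\mu_\ell$. This holds whatever relations the weights satisfy.

**Theorem 2.** *The count $K$ can be computed exactly in quantum time $O^*(2^{n/2})$, with polynomial space and no qRAM table.*

*Proof.* Choose $\xi$ uniformly using Hadamard gates, and output
$$
X_\omega=\operatorname{Re}\big[e(-t\xi/M)R(z(\xi))\big].
$$
By Equation (3), the mean is $\operatorname{Re}\chi(\omega)$. For each $\xi$,
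$$
\mathbb E_\omega|R(z(\xi))|^2=\prod_{j=1}^n\mathbb E_\omega|1+z_j(\xi)|^2=2^n .
$$
By Markov's inequality, $\mathbb EX_\omega^2\le10J\,2^n$ for all but a fraction $1/(10J)$ of the phase vectors. Appendix B gives a polynomial-size implementation, which is a $\sigma$-sampler with $\sigma^2=10J\,2^n+1$. Apply Lemma 5. ∎

## 5 Improved Quantum Algorithm for Exact Counting

Most of the second moment in Theorem 2 comes from rare frequencies at which the points $z_j(\xi)$ lean towards $1$. We will sample those frequencies more often. Elementary symmetric polynomials of low degree detect them, and have few enough monomials to be tabulated. A single such polynomial can vanish at an important frequency, so we use a subexponential family of them.

Fix a rational constant $0<p\le1/5$ and put
$$
D=\lfloor pn\rfloor,\qquad s=\lceil\sqrt n\,\rceil,\qquad\kappa=(s+1)^s .
$$
Partition $\{1,\dots,n\}$ into at most $s$ blocks, each of size at most $s$.

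**Definition 6 (Profiles and filter).** A *profile* $d$ assigns an integer $0\le d_B\le|B|$ to each block $B$. Its degree is $|d|=\sum_Bd_B$. Let $Y_d$ be the set of vectors $y\in\{0,1\}^n$ with exactly $d_B$ ones in each block $B$. Define
$$
P_d(z)=\sum_{y\in Y_d}z^y=\prod_BE_{d_B}(z_B),
$$
where $E_m(z_B)$ is the elementary symmetric polynomial of degree $m$ in the variables of $B$. A profile is *admissible* if $|d|\le D+s$. The *filter* is
$$
Q(z)=\sum_{d\text{ admissible}}\frac{|P_d(z)|^2}{|Y_d|}.
$$

There are at most $\kappa=2^{o(n)}$ profiles. The zero profile shows that $Q\ge1$. The next lemma measures the variance reduction obtained by sampling in proportion to $Q$.

**Lemma 6.** *Let $\ell>n$, and let $z_1,\dots,z_n$ be independent, each uniform on a rotated copy of $\mu_\ell$. Then*
$$
\mathbb E\,\frac{|R(z)|^2}{Q(z)}\ \le\ \Gamma:=4s\kappa^2n^{s+1}\cdot2^n\,\frac{\binom nD}{\binom n{2D}} .
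$$
*Moreover, $\Gamma=2^{(1+H(p)-H(2p)+o(1))n}$.*

*Proof.* See Appendix A. ∎

> **Filtered Sampler**
>
> **Input:** An equation $w\cdot x=t$ and a phase vector $\omega\in\mu_\ell^n$.
>
> **Preprocessing:** List all $y\in\{0,1\}^n$ with at most $D+s$ ones. Sort them by profile $d$ and by residue $u=w\cdot y\bmod M$. For each pair $(d,u)$ that occurs, store in a qRAM table the number
> $$c(d,u)=\frac1{\sqrt{|Y_d|}}\sum_{y\in Y_d:\ w\cdot y\equiv u\ (\mathrm{mod}\ M)}\omega^y .$$
> Compute $Z=\sum_{d,u}|c(d,u)|^2$.
>
> **Step 1:** Use the table to prepare the state
> $$|\psi_1\rangle=\frac1{\sqrt Z}\sum_{d,u}c(d,u)\,|d\rangle|u\rangle .$$
>
> **Step 2:** Apply the Fourier transform $|u\rangle\mapsto M^{-1/2}\sum_\xi e(u\xi/M)|\xi\rangle$ to the second register.
>
> **Step 3:** Compute into an output register the value
> $$X_\omega=Z\cdot\frac{\operatorname{Re}\big[e(-t\xi/M)R(z(\xi))\big]}{Q(z(\xi))}.$$

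The zero profile gives $Z\ge1$, so the state is well defined. The preprocessing is done once for each $\omega$. Only Steps 1 to 3 are repeated during mean estimation.

**Lemma 7.** *With exact arithmetic, the filtered sampler has mean $\operatorname{Re}\chi(\omega)$. For each $\ell\in\Lambda$, its second moment is at most $400J^2\kappa\Gamma$ for all but a fraction $1/(10J)$ of the vectors $\omega\in\mu_\ell^n$.*

*Proof.* Since $z(\xi)^y=\omega^ye(\xi\,w\cdot y/M)$, the state after Step 2 is
$$
|\psi_2\rangle=\frac1{\sqrt{MZ}}\sum_{d\text{ admissible}}\ \sum_{\xi\in\mathbb Z_M}\frac{P_d(z(\xi))}{\sqrt{|Y_d|}}\,|d\rangle|\xi\rangle .
$$
The frequency $\xi$ therefore has probability $Q(z(\xi))/(MZ)$. Equation (3) gives the claimed mean. It also follows that
$$
\mathbb EX_\omega^2\le ZW,\qquad\text{where}\quad W=\frac1M\sum_{\xi\in\mathbb Z_M}\frac{|R(z(\xi))|^2}{Q(z(\xi))}.
$$

Now let $\omega$ be uniform. Applying Lemma 6 at each frequency gives $\mathbb E_\omega W\le\Gamma$. For distinct $y,y'\in\{0,1\}^n$, we have $\mathbb E_\omega\big[\omega^y\overline{\omega^{y'}}\big]=0$. Hence, for each admissible $d$,
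$$
\mathbb E_\omega\sum_u|c(d,u)|^2=1,
$$
no matter how many vectors $y$ share a residue. Thus $\mathbb E_\omega Z\le\kappa$.

By Markov's inequality, each of the events $Z>20J\kappa$ and $W>20J\Gamma$ has probability at most $1/(20J)$. Outside their union, $ZW\le400J^2\kappa\Gamma$. ∎

**Theorem 3.** *For each fixed rational $0<p\le1/5$, the count $K$ can be computed exactly in quantum time $O^*(2^{(\tau(p)+o(1))n})$, where*
$$
\tau(p)=\max\left\{H(p),\ \frac{1+H(p)-H(2p)}2\right\}.
$$
*The algorithm uses polynomially many qubits and a qRAM table of size $O^*(2^{(H(p)+o(1))n})$. In particular, time and table size $O^*(2^{0.387n})$ suffice.*

*Proof.* The preprocessing lists
$$
\sum_{m\le D+s}\binom nm\le(n+1)\,n^s\binom nD=2^{(H(p)+o(1))n}
$$
vectors, and spends polynomial time on each. By Appendix B, Steps 1 to 3 take polynomial time and give a $\sigma$-sampler with
$$
\sigma^2=400J^2\kappa\Gamma+1=2^{(1+H(p)-H(2p)+o(1))n}.
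$$
Lemma 5 yields the general bound.

For $p=0.0757$, we have $H(p)<0.38685$ and $H(2p)>0.61332$. Hence $\tau(p)<0.3869$, and the remaining slack absorbs the $o(1)$ term. ∎

**Remark 1.** Since $H(2p)>H(p)$ in this range, a table of size $2^{cn}$ gives a time exponent below $1/2$ for every constant $c>0$. For example, $p=0.01$ gives table exponent $0.081$ and time exponent $0.470$. The choice $p=0.03$ gives $0.195$ and $0.434$.

## 6 Exact Quantum Shapley Values

### 6.1 Weighted Voting Games and Threshold Classifiers

We can now state the main result in full.

**Theorem 4.** *Each of the following can be computed exactly, with bounded error probability, in worst-case quantum time $O^*(2^{0.387n})$ using a qRAM table of size $O^*(2^{0.387n})$:*

1. *the Shapley and Banzhaf values of all $n$ players of a weighted voting game with given integer weights and quota;*
2. *the number of solutions of a Subset Sum or 0-1 Knapsack instance with $n$ items, and more generally the count of a $k$-system in $n$ variables, for constant $k$;*
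3. *all Shapley values of the global game, and of the local game at a given input, of a given threshold classifier with $n$ inputs and a constant number $k$ of gates.*

*Each can also be computed exactly in quantum time $O^*(2^{n/2})$ with polynomial space and no table. If $k$ is not constant, both time bounds are multiplied by $L^{O(k)}$.*

*Proof.* By Lemmas 1, 2 and 3, each task reduces to $L^{O(k+1)}$ counts of single equations in $n$ variables, with $k=1$ for the first task. Compute these counts one at a time by Theorem 3 or Theorem 2. Repeat each computation $O((k+1)\log L)$ times and take the majority, so that all counts are correct with probability at least $2/3$. The answers are accumulated in exact rational arithmetic on numbers of polynomial length. ∎

Within the same bounds, one can therefore find all null players of a voting game, and rank the players by power with all ties resolved. Table 2 compares the bounds with earlier ones.

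**Table 2. Complexity comparison, omitting polynomial factors**

| Method | Task | Time | Memory |
|---|---|---|---|
| Quantum estimation [4] | Shapley value to precision $2^{-n}$ | $2^n$ | polynomial |
| Classical [6] | Exact voting power | $2^{n/2}$ | exponential |
| Classical [8] | Subset Sum, decision only | $2^{0.49n}$ | exponential |
| Quantum search [13] | Subset Sum, decision only | $2^{n/3}$ | qRAM table |
| Theorem 4 | Exact voting power and counting | $2^{n/2}$ | polynomial |
| Theorem 4 | Exact voting power and counting | $2^{0.387n}$ | qRAM table |

### 6.2 A Limit of Black-Box Algorithms

The algorithms of [4] access a game only through a circuit for its value function. No algorithm of that kind can match the first bound of Theorem 4, even if it is designed for voting games.

**Theorem 5.** *Let $n$ be even. Suppose a quantum algorithm accesses a game only through the oracle $|S\rangle|c\rangle\mapsto|S\rangle|c\oplus V(S)\rangle$, and computes $\Phi(1)$ exactly for every weighted voting game with $n$ players. Then it makes $\Omega(2^{n/2}n^{-1/4})$ queries in the worst case.*

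*Proof.* Write $n=2m$ and set $q=m^2+m$. If every weight is $m$, the winning coalitions are those with more than $m$ players, and $\Phi(1)=1/n$.

Now choose a set $T$ of size $m$ that contains player $1$, and raise the weights in $T$ to $m+1$. The only new winning coalition is $T$. Hence $\Phi(1)$ increases by $\gamma(n-1,m-1)$.

Computing $\Phi(1)$ thus decides whether none or one of $N=\binom{n-1}{m-1}$ positions is marked. A query to the game can be simulated by one query to these positions. This search problem requires $\Omega(\sqrt N)$ quantum queries [14], and $N=\Theta(2^n/\sqrt n)$. ∎

## 7 Related Work

Computing the Shapley value of a weighted voting game is #P-hard [15], as is computing the Banzhaf value [16]. When the quota is small, both can be found in pseudopolynomial time; Kakimura and Terai [17] give recent bounds. For unrestricted weights, Klinz and Woeginger [6] adapted the meet-in-the-middle method of Horowitz and Sahni [18]. Meglicki [19] improved the polynomial factor while keeping the exponent $1/2$.

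For deciding Subset Sum, that exponent was lowered in 2026. A preprint by OpenAI [8] reaches $0.49$. Li and Ye [20] obtain an exponent slightly below $1/2$ by another method, and Kim [21] gives a deterministic algorithm with an exponent slightly below $1/2$.

The closest work to ours is [8]. It contains the checksum with random phases, the expansion (3), the second moment $2^n$, and the idea of sampling frequencies nonuniformly. It isolates a single solution and tests whether the checksum vanishes. Its sampler is classical, and it works modulo a prime of moderate size, so it must also list false positives. We add the use of congruence (2) to recover the full count, and the quantum filter with the bound of Lemma 6. Our modulus is large enough that no false positives occur.

The identity behind Equation (2) is the elementary formula for the trace of a root of unity. Randomizing an instance while preserving its count modulo a prime is a known strategy in exponential algorithms. Björklund and Husfeldt [22] used it for the parity of Hamiltonian cycles, and Björklund [23] combined modular counting with Chinese remaindering. In our setting, the purpose of the randomization is to control the variance of a complex-valued estimator.

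On the quantum side, Arvind and Schuler [13] decide Subset Sum in time $O^*(2^{n/3})$. Generic quantum counting [24] finds the exact number $K$ of marked items among $N$ with $O(\sqrt{(K+1)(N-K+1)})$ queries. This gives no speedup when about half of all coalitions win. Biasing a distribution by Fourier transforming a superposition of short vectors is the idea behind Regev's reduction [25]. Decoded quantum interferometry [26] uses it to prepare amplitudes built from elementary symmetric polynomials. Our state is of that type, with a precomputed table in place of a decoder. We need a lower bound on its probabilities at every frequency, because we use it to estimate a signed sum.

## 8 Conclusion

Quantum computation speeds up the exact calculation of voting power, compared with the published classical algorithms. With quantum read access to a classical table, all Shapley values of an explicitly given weighted voting game can be found in time $O^*(2^{0.387n})$. With polynomial space alone, they can be found in time $O^*(2^{n/2})$. The same holds for Subset Sum and Knapsack counts, and for explanations of classifiers with a constant number of threshold gates. We prove no lower bound on classical algorithms that read the weights.

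Two questions remain open here. The first is whether exact counting can reach the exponent $1/3$ of the quantum decision algorithm [13]. The second is whether a quantum algorithm can count with an exponent below $1/2$ in polynomial space. Lemma 4 applies to any set of Boolean vectors, so it may also be useful for other games whose checksums admit estimators of small variance.

## Appendix A: Second Moment of the Filter

We first bound $Q(z)$ from below by a product over the coordinates. The product has a parameter $r$ that depends on $z$.

**Lemma 8.** *For every $z\in\mathbb T^n$, there is an $r\in[1/s,1/2]$ such that*
$$
Q(z)\ \ge\ \frac{\prod_j|1+rz_j|^2}{\kappa^2\,n^s\binom nD\,r^{2D}} .
$$

*Proof.* Call a profile *$r$-optimal* if it maximizes $r^{|d|}|P_d(z)|$ among all profiles, admissible or not. We have
$$
\prod_j(1+rz_j)=\sum_dr^{|d|}P_d(z),
$$
and the sum has at most $\kappa$ terms. An $r$-optimal profile therefore satisfies $r^{|d|}|P_d(z)|\ge\kappa^{-1}\prod_j|1+rz_j|$. If it is also admissible, then $|Y_d|\le\binom n{|d|}$ gives
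$$
Q(z)\ge\frac{\prod_j|1+rz_j|^2}{\kappa^2\binom n{|d|}r^{2|d|}} .
$$
It remains to find an $r\in[1/s,1/2]$ and an admissible $r$-optimal profile with
$$
\binom n{|d|}r^{2|d|}\le n^s\binom nDr^{2D}. \tag{4}
$$

*Case 1: some $(1/2)$-optimal profile has degree at most $D$.* The sequence $\binom nm4^{-m}$ is nondecreasing for $0\le m\le D$. Indeed, the ratio of consecutive terms is $(n-m+1)/(4m)$, which is at least $1$ for $1\le m\le n/5$. Thus Equation (4) holds with $r=1/2$.

*Case 2: every $(1/2)$-optimal profile has degree greater than $D$.* The quantity being maximized factors as
$$
r^{|d|}|P_d(z)|=\prod_Br^{d_B}|E_{d_B}(z_B)|.
$$
Each factor equals $1$ at $d_B=0$, so its maximum is positive. Hence a profile is $r$-optimal exactly when it maximizes each factor separately. At $r=1/s$, every factor is at most $\binom s{d_B}s^{-d_B}\le1$, so the zero profile is optimal.

Let $I_-$ be the set of $r\in[1/s,1/2]$ for which some $r$-optimal profile has degree at most $D$. Let $I_+$ be the set for which some $r$-optimal profile has degree greater than $D$. Both sets are closed, because each of the finitely many profiles is optimal on a closed set. They cover the interval, with $1/s\in I_-$ and $1/2\in I_+$. Since the interval is connected, they share a point $r$.

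At this $r$, take an optimal profile of degree at most $D$ and one of degree greater than $D$. Change the first into the second one block at a time. Every intermediate profile is $r$-optimal, and each change alters the degree by at most $s$. The first profile whose degree exceeds $D$ thus has $D<|d|\le D+s$. It is admissible. It satisfies Equation (4) because $r^{2|d|}\le r^{2D}$ and $\binom n{|d|}\le n^s\binom nD$. ∎

Next we average a single coordinate. For $0<r\le1/2$ and $z\in\mathbb T$, let
$$
g_r(z)=\frac{|1+z|^2}{|1+rz|^2}.
$$

**Lemma 9.** *If $z$ is uniform on a rotated copy of $\mu_\ell$, then*
$$
\mathbb E\,g_r(z)\le\frac2{1+r}\,\big(1+r^{\ell-1}\big).
$$

*Proof.* On the unit circle,
$$
|1+rz|^2=(1-r)^2+r|1+z|^2,\qquad\frac{1-r^2}{|1+rz|^2}=\sum_{m\in\mathbb Z}(-r)^{|m|}z^m .
$$
The second identity is the expansion of the Poisson kernel. Combining the two gives
$$
g_r(z)=\frac1r\left(1-\frac{(1-r)^2}{|1+rz|^2}\right)=\frac2{1+r}+\frac{1-r}{1+r}\sum_{m\ne0}(-r)^{|m|-1}z^m .
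$$
Averaging removes every term in which $\ell$ does not divide $m$. The surviving nonconstant terms have total modulus at most
$$
\frac{1-r}{1+r}\cdot\frac{2r^{\ell-1}}{1-r^\ell}\le\frac{2r^{\ell-1}}{1+r}.
$$
This proves the claim. ∎

*Proof of Lemma 6.* We first replace the parameter of Lemma 8 by a point of the fixed grid
$$
\mathcal R=\{m/(2ns):1\le m\le ns\}.
$$
Given $r\in[1/s,1/2]$, let $r'$ be the smallest grid point with $r'\ge r$. Then $r'/r\le1+1/(2n)$. For $z_j\in\mathbb T$, the expression
$$
|1+rz_j|^2/r=r+1/r+2\operatorname{Re}z_j
$$
is decreasing in $r$ on $(0,1]$. Consequently,
$$
\prod_j|1+rz_j|^2\ge(r/r')^n\prod_j|1+r'z_j|^2\ge\frac12\prod_j|1+r'z_j|^2 .
$$
Also $r^{2D}\le(r')^{2D}$. Lemma 8 therefore gives, for every $z\in\mathbb T^n$,
$$
\frac{|R(z)|^2}{Q(z)}\le2\kappa^2n^s\binom nD\sum_{r\in\mathcal R}r^{2D}\prod_{j=1}^ng_r(z_j). \tag{5}
$$

Fix $r\in\mathcal R$. Since $r\le1/2$ and $\ell>n$, we have $(1+r^{\ell-1})^n\le(1+2^{-n})^n\le2$. By independence and Lemma 9,
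$$
\mathbb E\Big[r^{2D}\prod_jg_r(z_j)\Big]\le2\cdot2^n\,\frac{r^{2D}}{(1+r)^n}\le\frac{2\cdot2^n}{\binom n{2D}} .
$$
The last step uses $(1+r)^n\ge\binom n{2D}r^{2D}$. Taking expectations in Equation (5) and summing over the $ns$ grid points gives the bound $\Gamma$.

Finally, $4s\kappa^2n^{s+1}=2^{O(\sqrt n\log n)}$. Stirling's formula gives $\binom nD=2^{(H(p)+o(1))n}$ and $\binom n{2D}=2^{(H(2p)+o(1))n}$. These yield the stated exponent of $\Gamma$. ∎

## Appendix B: Complexity and Error Analysis

We show that one run of either sampler takes time and space polynomial in $L$, apart from the table, and that rounding preserves Definition 5. Put $\eta=2^{-6n}$, and note that $\log M=O(L)$.

### B.1 Preparing the State

For each profile, the triangle inequality gives $\sum_u|c(d,u)|^2\le|Y_d|$. Hence $1\le Z\le2^n$. The table has at most $2^n$ entries, and we store each $c(d,u)$ with error at most $2^{-8n}$. This changes the normalized state by at most $2\cdot2^{n/2}\cdot2^{-8n}<\eta/2$ in Euclidean norm.

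Encode the pairs $(d,u)$ as bit strings of a fixed polynomial length. Store them in lexicographic order, together with the cumulative sums of the squared moduli of the rounded entries. Two binary searches then give the total weight of all keys with a given prefix.

We prepare the key one qubit at a time, as in [27]. Controlled on the prefix prepared so far, compute the weights of its two extensions. Rotate the next qubit according to their ratio, and uncompute the weights. Prefixes of weight zero are left unchanged. A last lookup supplies the phase of $c(d,u)$ and is also uncomputed. This takes polynomially many lookups, arithmetic operations and rotations.

Since $M$ is a power of two, the Fourier transform takes $O(\log^2M)$ Hadamard gates and controlled rotations. All rotations can be compiled, with polynomial overhead, to total error at most $\eta/2$. The resulting distribution of $\xi$ is within total variation distance $\eta$ of the ideal one. The sampler of Theorem 2 needs only Hadamard gates at this stage.

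### B.2 Computing the Output

The value $R(z)$ is a product of $n$ numbers of modulus at most $2$. The value $Q(z)$ is the sum of the coefficients of degree at most $D+s$ of the following polynomial in $v$:
$$
\prod_B\ \sum_{m=0}^{|B|}\frac{|E_m(z_B)|^2}{\binom{|B|}m}\,v^m .
$$
The numbers $E_m(z_B)$ are themselves the coefficients of $\prod_{j\in B}(1+vz_j)$. Both $R$ and $Q$ are thus computed by multiplying out polynomials whose coefficients have modulus $2^{O(n)}$. Division by $Q$ is stable because $Q\ge1$. Polynomially many bits of working precision therefore give $X_\omega$ to error $\eta$, by a reversible circuit of polynomial size.

For both samplers, the ideal output has modulus at most $4^n$. We clip the computed output to the same range.

### B.3 Total Error

The distribution of $\xi$ changes by at most $\eta$ in total variation, and each output value changes by at most $\eta$. For large $n$, the mean therefore changes by at most
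$$
\eta+2\eta\,4^n\le\frac1{4\ell},
$$
and the second moment changes by at most
$$
2\eta\,4^n+\eta\,16^n\le1 .
$$
These are the allowances made in Definition 5 and in the values of $\sigma^2$ in Theorems 2 and 3.

Theorem 1 is applied to the implemented circuit itself. Its inverse is obtained by reversing the gates, since table lookups are their own inverses. The rounding errors of the sampler are thus accounted for once, and do not accumulate over its repeated uses.
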